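\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Gt}{\widehat{\mathbf{G}}}
\newcommand{\Jt}{\widehat{\mathbf{J}}}
\newcommand{\eu}{\mathrm{e}}

\title{Hilbert Connections:\\ Optimal Jacobian Bounds for Spherical Residual Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
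\maketitle

\begin{abstract}
Sphere Retraction Normalization (SpheretNorm) keeps a residual stream on a hypersphere. Suppose that the blocks have sensitivity at most $b$ and size at most $H$, and that the step sizes are small and sum to $T$. Zhang, Su, Huang and Sun place the singular values of the end-to-end Jacobian within $\eu^{\pm(2b+H)T}$, to leading order in the exponent. They ask which connection topology best trades information propagation against conditioning. We first replace their estimates by bounds that are attained at every depth, which give $\eu^{\pm bT}$. We then show that a different wiring of the same blocks, with the same first-order gains, does better. The \emph{Hilbert connection} routes block outputs through a discrete Hilbert transform, preserves the norm exactly, and approaches $\eu^{\pm\pi bT/4}$. It is the midpoint of a one-parameter family whose growth and decay exponents approach $\frac{\pi(1-\gamma)}{2\sin\pi\gamma}\,bT$ and $\frac{\pi\gamma}{2\sin\pi\gamma}\,bT$, where $0<\gamma<1$. Using the Schwarz lemma, we prove that this curve is optimal among isotropic connections in every dimension $d\ge3$, and among arbitrary connections in large dimension. This determines the dimension-free worst-case trade-off between gain and conditioning, on the sphere and in Euclidean space.
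\end{abstract}

\section{Introduction}
A deep connection is a rule for wiring the blocks of a network together. The usual rule is a chain: each block reads the current state, and its output, multiplied by a step size $\alpha_l$, is added to that state~\cite{he}. GeoNorm~\cite{geonorm} moves the chain to the hypersphere by means of the exponential map. Zhang et al.~\cite{source} replace the exponential map by a one-parameter family of retractions and obtain $p$-SpheretNorm.

Their main stability result~\cite[Proposition~6]{source} bounds the singular values of each layer Jacobian and multiplies these bounds across depth. The resulting estimates are exponential in $T=\sum_l\alpha_l$, and no matching examples are given. The paper closes with two open questions. The first is which topologies propagate information with depth-independent conditioning. The second is whether some principle identifies the best trade-off between the two.

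In a chain, the step size $\alpha_l$ is the derivative of the network output with respect to the output of block $l$, taken when all blocks vanish. It is therefore the strength of the gradient signal that a zero-initialized block receives. This derivative makes sense for any topology. We call it the \emph{gain} of the block and use it as our measure of information propagation. The problem then becomes precise: \emph{if the gains and the sensitivity of the blocks are fixed, how well conditioned can a deep connection be guaranteed to be?}

We solve this problem for dimension-free guarantees and small steps. The chain is not optimal, whichever retraction it uses. The optimum is described by the conformal map from a disc to a strip, and an explicit feed-forward wiring approaches it. Table~\ref{tab:rates} summarizes the exponents.

\begin{table}[ht]
\centering
\caption{Worst-case exponents in units of $bT$, to leading order for small steps. Here $U$ bounds $\log\smax$ and $V$ bounds $-\log\smin$. The last row is subject to the hypotheses of Theorem~\ref{thm:lower}.}
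\label{tab:rates}
\begin{tabular}{l|ccc}
\toprule
 & $U$ & $V$ & $U+V$\\
\midrule
SpheretNorm, bound of \cite{source} & $2+H/b$ & $2+H/b$ & $4+2H/b$\\
SpheretNorm, exact (Proposition~\ref{prop:chain}) & $1$ & $1$ & $2$\\
Hilbert connection, $\gamma=1/2$ (Theorem~\ref{thm:upper}) & $\pi/4$ & $\pi/4$ & $\pi/2$\\
Any connection (Theorem~\ref{thm:lower}) & $>1/2$ & $>1/2$ & $\ge\pi/2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item We find the exact layer-wise and depth-wise bounds for the tangential Jacobian of $p$-SpheretNorm. They halve the coefficient of the block sensitivity in \cite{source} and remove the first-order dependence on the block size.
\item We construct norm-preserving connections whose guarantees are better than these exact bounds by a factor exponential in $T$. The blocks are arbitrary and untied, and each is evaluated once.
\item We prove a matching lower bound over connection topologies. Together these results answer both questions of \cite{source} in the worst case, with propagation measured by total gain.
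\end{enumerate}

\section{Related Work}
\paragraph{Jacobian Bounds for Residual Chains.}
In Euclidean space, a residual layer with an $a$-Lipschitz branch has singular values in $[1-a,1+a]$~\cite[Lemma~2]{behrmann}. Recent worst-case analyses multiply such bounds along a chain or add them over the paths of a graph~\cite{bolshim,gu,luo}. On the sphere, the closest result is that of Zhang et al.~\cite{source}. Our Proposition~\ref{prop:chain} starts from their Jacobian formula, which we rederive in factored form.

\paragraph{Other Connection Topologies.}
Hyper-connections~\cite{hc} and their constrained variant~\cite{mhc} use several residual streams. ANCRe~\cite{ancre} shows that the placement of shortcuts affects the convergence of training. The architecture closest to ours is the bi-Lipschitz network of Wang, Dvijotham and Manchester~\cite{wang}. It composes ``feed-through'' layers, whose hidden units are joined directly to the input and the output, and certifies them by quadratic constraints. Our stages have this feed-through shape. That work learns the weights under a prescribed distortion bound, whereas we prescribe the gains and determine the least possible distortion.

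\paragraph{Conformal Maps and Hilbert Transforms.}
Testing a scheme on a complex scalar is standard in numerical analysis~\cite{dahlquist}. Deriving performance limits by conformal mapping goes back in control theory to Tannenbaum~\cite{tannenbaum}, and the idea has been applied to first-order optimization~\cite{wu}. The Schwarz lemma for a strip is classical; see~\cite{strip}. Our coupling matrix is, up to signs, a finite section of the isometries studied in~\cite{decarli}. Cauchy matrices with interlacing nodes are known to be isometries between weighted spaces~\cite{belov}, and Lemma~\ref{lem:cauchy} is a form of this fact. We use two such weights for one matrix, as storage functions in the sense of Willems~\cite{willems}. To our knowledge, the resulting connection and the optimal trade-off are new.

\section{Background and Preliminary}
Norms are Euclidean or spectral. The blocks $\cF_1,\dots,\cF_L:\R^d\to\R^d$ are $C^1$, the step sizes $\alpha_l$ are positive, and $T=\sum_{l=1}^L\alpha_l$. We assume $d\ge3$ and work on the unit sphere $\Sph$. A sphere of radius $r$ reduces to this case on replacing $\cF_l$ by $\cF_l(r\,\cdot)/r$.

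\paragraph{$p$-SpheretNorm.}
Let $\mb P_{\mb h}=\mb I-\mb h\mb h^\top/\nm{\mb h}^2$. For $0<p<\infty$ put $\vartheta(\beta)=p\arctan(\beta/p)$, and for $p=\infty$ put $\vartheta(\beta)=\beta$. The update of \cite{source} is
\begin{equation}\label{eq:spheret}
\begin{gathered}
\mb z_l=\mb P_{\mb h_l}\cF_l(\mb h_l),\qquad \eta_l=\frac{\nm{\mb z_l}}{\nm{\mb h_l}},\qquad \beta_l=\alpha_l\eta_l,\qquad\theta_l=\vartheta(\beta_l),\\
\mb h_{l+1}=\cos(\theta_l)\,\mb h_l+\nm{\mb h_l}\sin(\theta_l)\,\frac{\mb z_l}{\nm{\mb z_l}},
\end{gathered}
\end{equation}
with $\mb h_{l+1}=\mb h_l$ when $\mb z_l=\mb 0$. The cases $p=1,2,\infty$ are Proj-SpheretNorm, Cay-SpheretNorm and GeoNorm.

\paragraph{The Known Jacobian Bounds.}
At a point $\mb h\in\Sph$ define
\[
\mb B_l=D\cF_l(\mb h)-\bigl(\mb h^\top\cF_l(\mb h)\bigr)\mb I,\qquad \mb M_l=\mb P_{\mb h}\mb B_l\mb P_{\mb h}.
\]
Along a trajectory these are evaluated at $\mb h_l$. Let $\mb J_l=\partial\mb h_{l+1}/\partial\mb h_l$ and $\mb G=\mb J_L\cdots\mb J_1$. With $\Delta_l=\alpha_l(2\nm{\mb B_l}+\eta_l)$, the result of \cite[Proposition~6]{source} gives
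\begin{equation}\label{eq:old}
\smax(\mb G)\le\prod_l(1+\Delta_l),\qquad \smin(\mb G)\ge\prod_l\bigl(|\cos\theta_l|-\Delta_l\bigr)_+ .
\end{equation}
We write $\Jt_l$ and $\Gt$ for the restrictions of these Jacobians to the tangent spaces. The network of \cite{source} normalizes its input, so input perturbations pass through $\Gt$.

\paragraph{Bounded Blocks.}
Fix $b>0$ and let $\cM$ be $\R^d$ or $\Sph$. On $\R^d$, a block is \emph{$b$-bounded} if $\nm{D\cF_l}\le b$ everywhere. On $\Sph$, it is $b$-bounded if $\nm{\mb M_l}\le b$ everywhere. The hypothesis $2\nm{\mb B_l}+\eta_l\le K$ of \cite[Proposition~8]{source}, imposed on the whole sphere, implies this with $b=K/2$.

\section{Proposed Method}\label{sec:method}
\subsection{Hilbert Connections}
We first define the class of wirings over which we optimize.

\begin{definition}[Connection and gains]\label{def:conn}
A \emph{connection} on $\cM$ is a list of $C^1$ maps $g_l:\cM\times(\R^d)^{l-1}\to\cM$, $1\le l\le L+1$. On input $\mb h$ it computes
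\[
\mb x_l=g_l(\mb h,\mb y_1,\dots,\mb y_{l-1}),\qquad \mb y_l=\cF_l(\mb x_l),
\]
and returns $\mb x_{L+1}$. It has \emph{gains} $\alpha_1,\dots,\alpha_L$ if, for all $\mb h\in\cM$ and $\mb v\in T_{\mb h}\cM$,
\[
g_l(\mb h,\mb 0)=\mb h\quad(l\le L+1),\qquad \partial_{\mb y_l}g_{L+1}(\mb h,\mb 0)\,\mb v=\alpha_l\mb v\quad(l\le L).
\]
It is \emph{isotropic} if $g_l(\mb O\mb h,\mb O\mb y_1,\dots)=\mb O g_l(\mb h,\mb y_1,\dots)$ for all $l$ and all orthogonal $\mb O$.
\end{definition}

A chain built from any retraction is a connection whose gains are its step sizes, and $p$-SpheretNorm is isotropic. The definition also allows dense, gated and multi-stream wirings. Let $\Gt$ be the differential of the map $\cM\to\cM$ that a connection computes. Its worst-case exponents are
\[
U=\sup\log\smax(\Gt),\qquad V=\sup\bigl(-\log\smin(\Gt)\bigr),
\]
where the suprema run over all inputs and all $b$-bounded blocks.

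Our construction has a shape parameter $\gamma\in(0,1)$. Put
\begin{equation}\label{eq:mu}
\mu_+(\gamma)=\frac{\pi(1-\gamma)}{2\sin\pi\gamma},\qquad \mu_-(\gamma)=\frac{\pi\gamma}{2\sin\pi\gamma}.
\end{equation}
Both numbers exceed $1/2$, and both equal $\pi/4$ at $\gamma=1/2$.

The blocks are divided into consecutive \emph{stages}. A stage has $Q$ rounds, and each round has $k$ parallel lanes. Lane $i$ of round $q$ holds a set $I_{q,i}$ of blocks. Successive rounds are coupled by the shifted discrete Hilbert transform
\[
W_{ij}=\frac{\sin\pi\gamma}{\pi(i-j+\gamma)},\qquad 1\le i,j\le k.
\]
On $\R^d$ let $Z_l=\cF_l$. On the sphere let
\[
Z_l(\mb u)=\psi_\rho\bigl(\mb P_{\mb u}\cF_l(\mb u/\nm{\mb u})\bigr),\qquad
\psi_\rho(\mb z)=\frac{\mb z}{\sqrt{1+\nm{\mb z}^2/\rho^2}}.
\]
Thus a block reads a unit vector, and its tangent output is smoothly saturated at level $\rho$. The integers $Q,k$, the constants $\rho,\tau,\bar b$ and the sets $I_{q,i}$ are specified in Section~\ref{sec:impl}.

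\begin{definition}[Hilbert connection]\label{def:hilbert}
A stage with input $\mb h$ sets $\mb u_{1,i}=\mb h$ for all $i$ and computes, for $q=1,\dots,Q$,
\begin{equation}\label{eq:stage}
\mb v_{q,i}=\frac1{\bar b\tau}\sum_{l\in I_{q,i}}\alpha_lZ_l(\mb u_{q,i}),\qquad
\mb u_{q+1,i}=\mb h+\sum_{j=1}^kW_{ij}\mb v_{q,j}.
\end{equation}
With $\Phi(\mb h)=\bar b\tau\sum_{q,i}\mb v_{q,i}$, it returns
\[
\mb h+\Phi(\mb h)\quad\text{on }\R^d,\qquad
\frac{\mb h+\mb P_{\mb h}\Phi(\mb h)}{\nm{\mb h+\mb P_{\mb h}\Phi(\mb h)}}\quad\text{on }\Sph.
\]
The \emph{Hilbert connection} is the composition of its stages.
\end{definition}

On the sphere, a stage is one Proj-SpheretNorm update with block $\Phi$ and step size $1$. On $\R^d$, the network output is exactly $\mb h+\sum_l\alpha_l\cF_l(\mb x_l)$, as in a residual chain. Only the points $\mb x_l$ have changed.

\subsection{Implementation Details}\label{sec:impl}
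Fix an accuracy $\varepsilon\in(0,1/50]$. Let $k$ be the least positive integer with $2(1+\log k)\le\varepsilon k$, and set
\begin{equation}\label{eq:param}
Q=\lceil1/\varepsilon\rceil,\quad
\omega=\frac{\varepsilon}{\max\{Q^2,\mu_+,\mu_-\}},\quad
\bar b=\frac{1+\varepsilon}{1-\varepsilon}\,b,\quad
\tau=\frac{\omega}{\bar bQk},\quad
\rho=\frac{\varepsilon b}{\sqrt k}.
\end{equation}
We require $\alpha_l\le\varepsilon\tau$ for all $l$. Equivalently $b\alpha_l\le a_0$, where $a_0=\varepsilon b\tau$ depends only on $\gamma$ and $\varepsilon$.

Lane $i$ has capacity $\tau\delta_i$, where
\[
\delta_i=1-\frac1{\min\{i,\,k+1-i\}}.
\]
We visit the lanes in order, round by round and stage by stage. Each lane receives the next unassigned blocks for as long as $\sum_{l\in I_{q,i}}\alpha_l\le\tau\delta_i$. Empty lanes are allowed, and we stop when the blocks run out. The number of lanes in a round depends on neither $L$ nor $d$.

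\subsection{Analysis}
We determine the exact bounds for the chain, show that the Hilbert connection improves on them, and prove that no further improvement is possible. We then apply these results to depth schedules.

\paragraph{Exact bounds for SpheretNorm.}
For $t\in[0,1]$ define
\[
X_l(t)=\sqrt{t+(1-t)\cos^2\theta_l},\qquad
Y_l(t)=\sqrt{t\,\vartheta'(\beta_l)^2+(1-t)\sin^2(\theta_l)/\beta_l^2},
\]
with $Y_l=1$ when $\beta_l=0$. Given numbers $a_l\ge\alpha_l\nm{\mb M_l}$, put
\[
\overline s_l=\max_t\,(X_l+a_lY_l)\le1+a_l,\qquad
\underline s_l=\min_t\,(X_l-a_lY_l)_+\ge|\cos\theta_l|-a_l.
\]

\begin{proposition}[Exact Jacobian bounds for the chain]\label{prop:chain}
For every $p\in(0,\infty]$ and $L\ge1$, the update \eqref{eq:spheret} has the following properties.
\begin{enumerate}
\item $\smax(\Gt)\le\prod_l\overline s_l$ and $\smin(\Gt)\ge\prod_l\underline s_l$. For any prescribed $\beta_l,a_l\ge0$, each bound is attained by affine blocks.
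\item With $\Lambda=1+\sum_l\alpha_l(\nm{\mb B_l}+\eta_l)$, the ambient Jacobian satisfies $\smax(\mb G)\le\Lambda\prod_l\overline s_l$ and $\smin(\mb G)\ge\Lambda^{-1}\prod_l\underline s_l$. Also, \eqref{eq:old} holds with $\Delta_l$ replaced by $\alpha_l(\nm{\mb B_l}+\eta_l)$.
\item If $p\le1$, then $\underline s_l\ge(1-a_l)\cos\theta_l$, which is positive whenever $a_l<1$. If $p>1$, a layer can be singular even though $\mb B_l=\mb 0$.
\item Every $b$-bounded block has $\eta_l\le4b$. If $b\alpha_l\le1/5$ for all $l$, then
\[
U=\sum_l\log(1+b\alpha_l),\qquad bT\le V\le-\sum_l\log\bigl(1-b\alpha_l-8b^2\alpha_l^2\bigr).
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:chain} for the proof. By part~2, the radial direction costs only a factor linear in $T$ when $\nm{\mb B_l}$ and $\eta_l$ are bounded. The threshold in part~3 agrees with the empirical report in \cite{source} that an angle cap is needed for $p>1$. By part~4, both exponents of the chain are $(1+o(1))bT$ for small steps, so a better guarantee requires a different wiring.

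\paragraph{Conditioning of the Hilbert connection.}
The next two theorems are our main result.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cM$ be $\Sph$ or $\R^d$, let $\gamma\in(0,1)$ and $\varepsilon\in(0,1/50]$, and suppose that $b\alpha_l\le a_0(\gamma,\varepsilon)$ for all $l$. The Hilbert connection is an isotropic connection with gains $\alpha_1,\dots,\alpha_L$. For all $L$ and $d$ it satisfies
\[
U\le(1+14\varepsilon)\,\mu_+(\gamma)\,bT+2\varepsilon,\qquad
V\le(1+14\varepsilon)\,\mu_-(\gamma)\,bT+2\varepsilon.
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, uses two weighted energy inequalities for $\mb W$, one for growth and one for decay. Both energies are diagonal in the lanes. For this reason the Jacobians of the blocks need not be equal or commute. If the spherical map is extended to $\R^d\setminus\{\mb 0\}$ by homogeneity, its ambient Jacobian is $1\oplus\Gt$ and obeys the same bounds.

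\paragraph{Optimality over topologies.}

\begin{theorem}[Lower bound]\label{thm:lower}
Consider a connection on $\cM\in\{\Sph,\R^d\}$ with gains $\alpha_1,\dots,\alpha_L$. Assume that it is isotropic, or that $\dim\cM\ge\binom L2+2$. If $U$ and $V$ are finite, then they are positive and
\begin{equation}\label{eq:trade}
bT\le\frac{2(U+V)}{\pi}\,\sin\frac{\pi V}{U+V}.
\end{equation}
Equivalently, $U\ge\mu_+(\gamma)bT$ and $V\ge\mu_-(\gamma)bT$ for $\gamma=V/(U+V)$. In particular,
\[
U+V\ge\frac\pi2\,bT,\qquad\min\{U,V\}>\frac12\,bT.
\]
The conclusion remains true if the suprema defining $U$ and $V$ run only over networks of identical blocks that, on the sphere, satisfy $2\nm{\mb B_l}+\eta_l\le2b$ everywhere.
\end{theorem}

See Appendix~\ref{app:lower} for the proof. By the last sentence, the lower bound holds under the hypothesis used in \cite{source}, and weight sharing does not evade it. By Theorem~\ref{thm:upper}, inequality \eqref{eq:trade} is sharp for each fixed $T$ as $\max_l\alpha_l\to0$.

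\paragraph{Depth schedules.}
Fix an infinite schedule $(\alpha_l)$ and let $T_L=\sum_{l\le L}\alpha_l$. Call a pair of real numbers $(r_+,r_-)$ \emph{achievable} if for every $\epsilon>0$ there is a constant $C$ with the following property. For all $L$ and $d$, some connection with gains $\alpha_1,\dots,\alpha_L$ has
\[
U\le(r_++\epsilon)bT_L+C,\qquad V\le(r_-+\epsilon)bT_L+C.
\]
Isotropy is not assumed here.

\begin{corollary}[The optimal trade-off]\label{cor:front}
Let $\alpha_l\to0$, and let $b\alpha_l<1$ for all $l$. The following hold both on the sphere and in Euclidean space.
\begin{enumerate}
\item Connections with $U$ and $V$ bounded independently of $L$ and $d$ exist if and only if $\sum_l\alpha_l<\infty$.
\item If $\sum_l\alpha_l=\infty$, then $(r_+,r_-)$ is achievable if and only if $r_+\ge\mu_+(\gamma)$ and $r_-\ge\mu_-(\gamma)$ for some $\gamma\in(0,1)$.
\end{enumerate}
\end{corollary}

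See Appendix~\ref{app:front} for the proof. Larger steps can be handled by splitting each gain into equal parts of size at most $a_0/b$ and calling the same block once for each part. This leaves $T$ unchanged, so Theorem~\ref{thm:upper} then applies to any schedule.

\section{Examples}\label{sec:examples}
\paragraph{The Two Decaying Schedules.}
Suppose that $\nm{\mb B_l}\le b<1$ and $\eta_l\le H$. Table~\ref{tab:sched} gives the guaranteed condition numbers for the two decaying schedules of \cite{source}. For neither schedule can a connection guarantee conditioning that is independent of depth and dimension.

\begin{table}[ht]
\centering
\caption{Condition-number guarantees, to leading order in the exponent. The first column assumes that no factor in \eqref{eq:old} vanishes. The exponents in the last column can be approached arbitrarily closely.}
\label{tab:sched}
\begin{tabular}{c|ccc}
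\toprule
$\alpha_l$ & Bound \eqref{eq:old} & Proj-SpheretNorm & Hilbert connection\\
\midrule
$1/\sqrt l$ & $\eu^{(8b+4H)\sqrt L}$ & $\eu^{4b\sqrt L}$ & $\eu^{\pi b\sqrt L}$\\
$1/l$ & $L^{4b+2H}$ & $L^{2b}$ & $L^{\pi b/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A Connection with One Lane.}
A much simpler rule already gives most of the improvement. On $\R^d$, take $2m$ blocks, each $b$-bounded and of gain $\alpha$, and form the stage
\[
\mb x_1=\mb h,\qquad \mb x_{l+1}=\mb h+\frac{(-1)^l}{2b}\,\cF_l(\mb x_l),\qquad
\mb h\longmapsto\mb h+\alpha\sum_{l=1}^{2m}\cF_l(\mb x_l).
\]
Appendix~\ref{app:one} shows that, for small $mb\alpha$, a stack of these stages has
\begin{equation}\label{eq:one}
U,\,V\le\Bigl(\frac56+\frac1{2m}+O(mb\alpha)\Bigr)bT.
\end{equation}
Eight blocks per stage are thus enough to beat the chain when steps are small. The limiting constant is $5/6\approx0.833$, while the optimum is $\pi/4\approx0.785$.

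\section{Limitations}
Our results concern the worst case, and we have run no training experiments. Independent random blocks can behave much better because of cancellation~\cite{marion}. The questions of \cite{source} are informal, and another measure of propagation could give another answer.

On the sphere, gain is a first-order quantity, and the Hilbert connection saturates block outputs larger than $\rho$. This level is independent of depth but decreases with $\varepsilon$. The Euclidean construction uses no saturation. Both constructions require $b$ to be known. For fixed $\gamma$, the threshold $a_0$ is of order $\varepsilon^6/\log(1/\varepsilon)$, so our parameters are not intended for practical depths.

Theorem~\ref{thm:lower} does not cover non-isotropic connections with $\dim\cM<\binom L2+2$. As in \cite{source}, the spherical analysis treats the state as a single vector.

\section{Conclusion and Future Work}
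We have replaced the Jacobian estimates for SpheretNorm by exact ones, and we have shown that a different norm-preserving topology improves on them. The best dimension-free growth and decay exponents form the curve \eqref{eq:mu}. The Schwarz lemma gives the obstruction, and a discrete Hilbert transform gives the matching construction.

Two questions remain. Can a non-isotropic connection violate \eqref{eq:trade} at fixed width and large depth? What is the exact optimum for a fixed number of blocks or lanes?

\appendix
\section{Technical Proofs for Sections~\ref{sec:method} and~\ref{sec:examples}}
A dot denotes the derivative in an input direction $\bxi$. With $\ell=(1+\nm{\mb z}^2/\rho^2)^{-1/2}$, the matrix $D\psi_\rho(\mb z)$ has eigenvalue $\ell^3$ along $\mb z$ and eigenvalue $\ell$ on $\mb z^\perp$. Hence
\begin{equation}\label{eq:psi}
\nm{\psi_\rho(\mb z)}=\ell\nm{\mb z}\le\rho,\qquad\nm{D\psi_\rho}\le1,\qquad D\psi_\rho(\mb 0)=\mb I.
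\end{equation}

\begin{lemma}[Test blocks]\label{lem:test}
Let $\mb h\in\cM$, and let $\mb N$ be a linear map of $T_{\mb h}\cM$ to itself with $\nm{\mb N}<b$, extended by zero on the normal space. There is a smooth $b$-bounded block with $\cF(\mb h)=\mb 0$ and $D\cF(\mb h)=\mb N$. On the sphere it can be chosen so that $2\nm{\mb B}+\eta\le2b$ everywhere.
\end{lemma}
\begin{proof}
Take $\cF(\mb x)=\mb N\psi_{\rho'}(\mb x-\mb h)$. By \eqref{eq:psi}, $\nm{D\cF}\le\nm{\mb N}$ and $\nm{\cF}\le\rho'\nm{\mb N}$. On the sphere this gives $2\nm{\mb B}+\eta\le(2+3\rho')\nm{\mb N}$, which is at most $2b$ for small $\rho'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}
\paragraph{The layer Jacobian.}
Drop the index $l$, differentiate at a point with $\nm{\mb h}=1$, and write $\mb P=\mb P_{\mb h}$. The identities $\mb z=\cF-(\mb h^\top\cF/\nm{\mb h}^2)\mb h$ and $\mb h^\top\mb z=0$ give
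\begin{equation}\label{eq:dz}
\dot{\mb z}=\mb P\mb B\bxi-(\mb z^\top\bxi)\mb h.
\end{equation}
In particular, $\mb M$ is the covariant derivative of the tangent field $\mb z$.

Suppose that $\mb z\ne\mb 0$. Put $\mb e_0=\mb h/\nm{\mb h}$, $\mb e_1=\mb z/\nm{\mb z}$ and $\boldsymbol\Pi=\mb P-\mb e_1\mb e_1^\top$. Then
\[
\dot{\mb e}_0=\mb P\bxi,\qquad
\dot{\mb e}_1=\frac{\boldsymbol\Pi\mb B\bxi}{\nm{\mb z}}-(\mb e_1^\top\bxi)\mb e_0,\qquad
\dot\theta=\vartheta'(\beta)\bigl(\alpha\mb e_1^\top\mb B\bxi-\beta\mb e_0^\top\bxi\bigr).
\]
Let $\mb R$ be the rotation by $\theta$ from $\mb e_0$ towards $\mb e_1$ that fixes their orthogonal complement. Differentiating $\nm{\mb h}(\cos\theta\,\mb e_0+\sin\theta\,\mb e_1)$ yields
\[
\mb J\bxi=(\mb e_0^\top\bxi)\mb R\mb e_0+(\mb e_1^\top\bxi+\dot\theta)\mb R\mb e_1+\cos\theta\,\boldsymbol\Pi\bxi+\frac{\alpha\sin\theta}{\beta}\,\boldsymbol\Pi\mb B\bxi.
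\]
Define $\mb C=\mb e_1\mb e_1^\top+\cos\theta\,\boldsymbol\Pi$ and $\mb D=\vartheta'(\beta)\mb e_1\mb e_1^\top+\frac{\sin\theta}{\beta}\boldsymbol\Pi$. We obtain
\begin{equation}\label{eq:normal}
\mb J=\mb R\bigl[\mb h\mb h^\top+\mb C+\alpha\mb D(\mb B-\mb z\mb h^\top)\bigr],\qquad
\Jt=\mb R(\mb C+\alpha\mb D\mb M).
\end{equation}
Since $0<\vartheta'\le1$ and $0\le\theta\le\beta$, we have $\nm{\mb D}\le1$.

Now suppose that $\mb z=\mb 0$. The functions $\cos\vartheta(\beta)$ and $\sin\vartheta(\beta)/\beta$ are analytic functions of $\beta^2$ near $0$, with value $1$ there. The differential of $\beta^2$ vanishes at this point. Hence $\mb J=\mb I+\alpha\mb P\mb B$, and \eqref{eq:normal} holds with $\mb R=\mb I$ and $\mb C=\mb D=\mb P$. In this case let $\mb e_1$ be any unit tangent vector.

\paragraph{Part 1.}
For a unit tangent vector $\mb y$, put $t=(\mb e_1^\top\mb y)^2$. Every $t\in[0,1]$ occurs, because $d\ge3$. We have $\nm{\mb C\mb y}=X(t)$ and $\nm{\mb D\mb y}=Y(t)$. As $\alpha\mb M$ ranges over the tangent operators of norm at most $a$, the vector
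\[
(\mb C+\alpha\mb D\mb M)^\top\mb y=\mb C\mb y+\alpha\mb M^\top\mb D\mb y
\]
ranges over the whole tangent ball with center $\mb C\mb y$ and radius $aY(t)$. Its norm therefore has maximum $X+aY$ and minimum $(X-aY)_+$. Optimizing over $t$ shows that $\overline s$ and $\underline s$ are the exact bounds for one layer. Multiplying gives the depth-wise bounds.

Any tangent data $(\mb z,\mb M)$ are realized at $\mb h$ by the block $\mb x\mapsto\mb z+\mb M(\mb x-\mb h)$. If $\mb O$ is an orthogonal map of the tangent space, replacing the data by $(\mb O\mb z,\mb O\mb M\mb O^\top)$ keeps the singular values of $\Jt$ and applies $\mb O$ to its right singular vectors. Start with any unit tangent vector. At each layer in turn, choose extremal data whose extremal right singular vector is parallel to the current image of that vector. The product bound is then attained. If some $\underline s_l=0$, the resulting product is singular, as required.

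\paragraph{Part 2.}
The singular values of $\mb R(\mb h\mb h^\top+\mb C)$ are $1$ and $|\cos\theta|$. The remaining term of $\mb J$ in \eqref{eq:normal} has norm at most $\alpha(\nm{\mb B}+\eta)$. This proves the improved form of \eqref{eq:old}.

In radial and tangential components,
\[
\mb J_l=\begin{pmatrix}1&0\\ \mb f_l&\Jt_l\end{pmatrix},\qquad\nm{\mb f_l}\le\alpha_l(\nm{\mb B_l}+\eta_l).
\]
So $\mb G$ has diagonal blocks $1$ and $\Gt$, and its lower left block is $\sum_l\Jt_L\cdots\Jt_{l+1}\mb f_l$. Since every $\overline s_l\ge1$, the upper bound follows. The lower bound is trivial if some $\underline s_l=0$. Otherwise $\mb G^{-1}$ has diagonal blocks $1$ and $\Gt^{-1}$, and its lower left block is $-\sum_l\Jt_1^{-1}\cdots\Jt_l^{-1}\mb f_l$. Since every $\underline s_l\le1$, we get $\nm{\mb G^{-1}}\le\Lambda/\prod_l\underline s_l$.

\paragraph{Part 3.}
If $p\le1$, then $\vartheta'(\beta)\le1/(1+\beta^2)$, so $\theta\le\arctan\beta<\pi/2$. Thus $\sin\theta\le\beta\cos\theta$, and hence $Y\le X$. For $a\le1$ this gives $X-aY\ge(1-a)\cos\theta$, and for $a>1$ the claim is trivial. If $p>1$, some finite $\beta$ has $\vartheta(\beta)=\pi/2$. A constant block orthogonal to $\mb h$, of length $\beta/\alpha$, has $\mb B=\mb 0$ at $\mb h$. Then $\Jt=\mb R\mb C$ has rank $1<d-1$.

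\paragraph{Part 4.}
Choose a great $2$-sphere through $\mb h$ whose tangent plane contains $\mb z(\mb h)$. In it, take a geodesic triangle with three right angles and a vertex at $\mb h$. Its perimeter is $3\pi/2$, and parallel transport around it turns $\mb z(\mb h)$ through a right angle. The covariant derivative of $\mb z$ has norm at most $b$. Therefore $\sqrt2\,\nm{\mb z(\mb h)}\le3\pi b/2$, which gives $\eta\le4b$.

It follows that $\cos\theta_l\ge1-8b^2\alpha_l^2$, and part~1 gives the upper bounds on $U$ and $V$. For the lower bounds, apply Lemma~\ref{lem:test} with $\mb N=\pm b'\mb P$ and $0<b'<b$. The state stays at $\mb h$, and $\Gt=\prod_l(1\pm b'\alpha_l)\,\mb P$. Let $b'\to b$ and use $-\log(1-x)\ge x$. \qed

\subsection{Two Energy Inequalities for the Hilbert Coupling}
Put $\kappa=\sin(\pi\gamma)/\pi$, $\gamma_-=\gamma$ and $\gamma_+=1-\gamma$, so that $\mu_\pm=\gamma_\pm/(2\kappa)$. For $0<|\nu|<1$ and $1\le i\le k$, define the positive weights
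\[
\lambda_i(\nu)=\prod_{\substack{1\le j\le k\\ j\ne i}}\Bigl(1+\frac{\nu}{i-j}\Bigr)
=\prod_{m=1}^{i-1}\Bigl(1+\frac\nu m\Bigr)\prod_{m=1}^{k-i}\Bigl(1-\frac\nu m\Bigr).
\]
All factors of Euler's product $\prod_{m\ge1}(1-\nu^2/m^2)=\sin(\pi\nu)/(\pi\nu)$ lie in $(0,1)$, and $\sin\pi\gamma_\pm=\pi\kappa$. Hence
\begin{equation}\label{eq:euler}
\lambda_i(\gamma_\pm)\,\lambda_i(-\gamma_\pm)\ge\kappa^2/\gamma_\pm^2.
\end{equation}
For $1\le i\le k-1$ we also have
\begin{equation}\label{eq:ratio}
\frac{\lambda_{i+1}(-\gamma_+)}{\lambda_i(-\gamma_+)}=\frac{1-\gamma_+/i}{1+\gamma_+/(k-i)}
\ge\Bigl(1-\frac1i\Bigr)\Bigl(1-\frac1{k+1-i}\Bigr)\ge\delta_i^2.
\end{equation}

\begin{lemma}\label{lem:cauchy}
Let $\bxi,\mb y_1,\dots,\mb y_k\in\R^d$ and $\mb g(t)=\bxi+\kappa\sum_j\mb y_j/(t-j)$. For $0<|\nu|<1$,
\[
\nu\sum_{i=1}^k\lambda_i(\nu)\nm{\mb g(i+\nu)}^2-\frac{\kappa^2}{\nu}\sum_{j=1}^k\frac{\nm{\mb y_j}^2}{\lambda_j(-\nu)}
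=2\kappa\Bigl\langle\bxi,\sum_j\mb y_j\Bigr\rangle+k\nu\nm{\bxi}^2.
\]
\end{lemma}
\begin{proof}
Both sides are sums over coordinates, so we may take scalars $\xi,y_j$. Let $\Omega(t)=\prod_{j=1}^k\frac{t-j}{t-j-\nu}$. Its residue at $i+\nu$ is $\nu\lambda_i(\nu)$. It has a simple zero at $j$, with $\Omega'(j)=-1/(\nu\lambda_j(-\nu))$. So the left side is the sum of the finite residues of the rational function $g^2\Omega$. This sum equals the coefficient of $1/t$ in the expansion at infinity. There $g=\xi+\kappa t^{-1}\sum_jy_j+O(t^{-2})$ and $\Omega=1+k\nu t^{-1}+O(t^{-2})$, which gives the right side.
\end{proof}

For a tuple $\mb x=(\mb x_1,\dots,\mb x_k)$ of vectors, define the nonnegative energies
\[
E_-(\mb x)=\gamma_-\sum_{i=1}^k\lambda_i(\gamma_-)\nm{\mb x_i}^2,\qquad
E_+(\mb x)=\gamma_+\sum_{i=1}^{k-1}\lambda_{i+1}(-\gamma_+)\nm{\mb x_i}^2.
\]

\begin{lemma}\label{lem:energy}
Suppose that $\nm{\mb y_i}\le\delta_i\nm{\mb x_i}$ and $\mb x_i'=\bxi+\sum_jW_{ij}\mb y_j$ for $1\le i\le k$. Then, for both signs,
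\[
\pm2\kappa\Bigl\langle\bxi,\sum_j\mb y_j\Bigr\rangle\le k\gamma_\pm\nm{\bxi}^2+E_\pm(\mb x)-E_\pm(\mb x').
\]
\end{lemma}
\begin{proof}
In the notation of Lemma~\ref{lem:cauchy}, $\mb x_i'=\mb g(i+\gamma_-)=\mb g(i+1-\gamma_+)$. Taking $\nu=\gamma_-$ gives
\[
-2\kappa\Bigl\langle\bxi,\sum_j\mb y_j\Bigr\rangle=k\gamma_-\nm{\bxi}^2+\sum_{j=1}^k\frac{\kappa^2\nm{\mb y_j}^2}{\gamma_-\lambda_j(-\gamma_-)}-E_-(\mb x').
\]
By \eqref{eq:euler} and $\delta_j\le1$, the sum on the right is at most $E_-(\mb x)$.

Now take $\nu=-\gamma_+$ and discard the nonpositive term containing $\mb g(1-\gamma_+)$. This gives
\[
2\kappa\Bigl\langle\bxi,\sum_j\mb y_j\Bigr\rangle\le k\gamma_+\nm{\bxi}^2+\sum_{j=1}^k\frac{\kappa^2\nm{\mb y_j}^2}{\gamma_+\lambda_j(\gamma_+)}-E_+(\mb x').
\]
The term $j=k$ vanishes because $\delta_k=0$. For $j<k$, \eqref{eq:euler} and \eqref{eq:ratio} bound the $j$-th term by
\[
\gamma_+\lambda_j(-\gamma_+)\delta_j^2\nm{\mb x_j}^2\le\gamma_+\lambda_{j+1}(-\gamma_+)\nm{\mb x_j}^2.
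\]
So the sum is at most $E_+(\mb x)$.
\end{proof}

We also need $\nm{\mb W}\le1$. This holds because
\[
W_{mn}=\frac1{2\pi}\int_0^{2\pi}\eu^{\mathrm i\gamma(t-\pi)}\eu^{\mathrm i(m-n)t}\,\mathrm dt,
\]
so $\mb W$ is a compression of multiplication by a function of modulus one on $L^2[0,2\pi]$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{The connection and its gains.}
On the sphere, whatever the blocks return, we have $\nm{Z_l}\le\rho$ and hence $\nm{\mb v_{q,i}}\le\rho/\bar b\le\varepsilon/\sqrt k$. The rows of $\mb W$ have norm at most $1$, and $\bar b\tau Qk=\omega$. Therefore
\begin{equation}\label{eq:small}
\nm{\mb u_{q,i}-\mb h}\le\varepsilon,\qquad\nm{\Phi(\mb h)}\le\varepsilon\omega.
\end{equation}
In particular $\mb u_{q,i}\ne\mb 0$. So on both manifolds the routing maps are smooth, depend only on earlier blocks, and commute with orthogonal maps.

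If all block outputs vanish, every block reads $\mb h$ and the network returns $\mb h$. Suppose that only the $l$-th output is changed, to $t\mb v$ with $\mb v$ tangent. Its stage then has $\Phi=t\alpha_l\mb v+O(t^2)$ and returns $\mb h+t\alpha_l\mb v+O(t^2)$, while all other stages act as the identity. So the gains are $\alpha_l$.

\paragraph{Derivatives of the blocks.}
We claim that $\nm{DZ_l(\mb u_{q,i})}\le\bar b$. This is clear on $\R^d$. On the sphere, let $\bxi$ be a unit tangent vector at $\mb x$. By \eqref{eq:dz}, the derivative of $\psi_\rho\circ\mb z$ in this direction is
\[
D\psi_\rho(\mb z)\mb M_l\bxi-\ell\,(\mb z^\top\bxi)\mb x.
\]
By \eqref{eq:psi}, its norm is at most $b+\rho\le(1+\varepsilon)b$. By \eqref{eq:small}, the derivative of $\mb u\mapsto\mb u/\nm{\mb u}$ at $\mb u_{q,i}$ has norm at most $1/(1-\varepsilon)$. The claim follows.

\paragraph{The derivative of $\Phi$.}
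Fix a stage, its input $\mb h$, and a unit vector $\bxi\in T_{\mb h}\cM$. Write $\mb A=D\Phi(\mb h)$. Differentiating \eqref{eq:stage} and using the lane capacities gives
\[
\nm{\dot{\mb v}_{q,i}}\le\delta_i\nm{\dot{\mb u}_{q,i}},\qquad
\dot{\mb u}_{q+1,i}=\bxi+\sum_jW_{ij}\dot{\mb v}_{q,j}.
\]
These relations also hold for $q=0$ if we set $\dot{\mb u}_{0,i}=\dot{\mb v}_{0,i}=\mb 0$. Sum Lemma~\ref{lem:energy} over $q=0,\dots,Q$. The energies telescope, the first is zero, and the last is nonnegative. Hence
\begin{equation}\label{eq:range}
\pm\langle\bxi,\mb A\bxi\rangle\le\bar b\tau(Q+1)k\mu_\pm\le(1+\varepsilon)\mu_\pm\omega.
\end{equation}
Since $\nm{\mb W}\le1$, induction gives $(\sum_i\nm{\dot{\mb u}_{q,i}}^2)^{1/2}\le q\sqrt k$. Thus $\nm{\sum_i\dot{\mb v}_{q,i}}\le qk$, and
\begin{equation}\label{eq:norm}
\nm{\mb A\bxi}\le\bar b\tau Q^2k=Q\omega.
\end{equation}

\paragraph{One stage.}
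Let $\mb P$ be the projection onto $T_{\mb h}\cM$. From \eqref{eq:range}, \eqref{eq:norm} and $Q^2\omega\le\varepsilon$ we get
\[
\nm{\bxi+\mb P\mb A\bxi}^2\le1+2(1+\varepsilon)\mu_+\omega+\varepsilon\omega.
\]
We also have $\nm{\bxi+\mb P\mb A\bxi}\ge1+\langle\bxi,\mb A\bxi\rangle$. Therefore
\begin{equation}\label{eq:lin}
1-(1+\varepsilon)\mu_-\omega\le\nm{\bxi+\mb P\mb A\bxi}\le1+(1+\varepsilon)\mu_+\omega+\tfrac12\varepsilon\omega.
\end{equation}
On $\R^d$ this bounds the Jacobian of the stage.

On the sphere, apply \eqref{eq:normal} with $p=1$, step size $1$ and block $\Phi$. Then $\mb M=\mb P\mb A\mb P-c\mb P$ with $c=\mb h^\top\Phi(\mb h)$. By \eqref{eq:small}, both $|c|$ and $\beta$ are at most $\varepsilon\omega$. With \eqref{eq:norm} this gives $\nm{\mb M}\le(Q+\varepsilon)\omega\le1$. The tangent eigenvalues of $\mb C$ and $\mb D$ belong to $\{1,(1+\beta^2)^{-1/2},(1+\beta^2)^{-1}\}$, so they lie within $\beta^2$ of $1$. Hence
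\[
\nm{\mb C+\mb D\mb M-(\mb P+\mb P\mb A\mb P)}\le\beta^2+\beta^2\nm{\mb M}+|c|\le2\varepsilon\omega.
\]
Combine this with \eqref{eq:lin} and $\mu_\pm\ge1/2$. On either manifold, the singular values of a stage lie in $[1-t_-,1+t_+]$, where
\[
t_\pm=(1+6\varepsilon)\mu_\pm\omega\le2\varepsilon.
\]

\paragraph{Counting stages.}
By the choice of $k$, we have $\sum_i(1-\delta_i)\le2(1+\log k)\le\varepsilon k$. In every stage except the last, each lane was closed because the next block did not fit. Its total gain is therefore at least $\tau\delta_i-\varepsilon\tau$. Such a stage has total gain at least $(1-2\varepsilon)Qk\tau=(1-2\varepsilon)\omega/\bar b$. So the number $S$ of stages satisfies
\[
S\omega\le\frac{\bar bT}{1-2\varepsilon}+\omega.
\]
Now $U\le St_+$ and $V\le-S\log(1-t_-)\le St_-/(1-2\varepsilon)$. Using $\mu_\pm\omega\le\varepsilon$, we find that $U$ and $V$ are respectively at most
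\[
\frac{(1+6\varepsilon)(1+\varepsilon)}{(1-2\varepsilon)^2(1-\varepsilon)}\,\mu_\pm bT+\frac{1+6\varepsilon}{1-2\varepsilon}\,\varepsilon.
\]
The first fraction is convex in $\varepsilon$, because its power series has nonnegative coefficients. It equals $1$ at $0$ and is less than $1.28$ at $1/50$. So it is at most $1+14\varepsilon$ on this interval. The last term is at most $2\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{A conformal plane.}
Fix $\mb h\in\cM$, with $\mb h=\mb 0$ in the Euclidean case. For $1\le j<l\le L$, let $\mb K_{lj}$ be the restriction of $\partial_{\mb y_j}g_l(\mb h,\mb 0)$ to $T_{\mb h}\cM$. It maps this space to itself. Extend all real linear maps complex-linearly. We claim that the complexified tangent space contains a vector $\mb w$ with
\begin{equation}\label{eq:null}
\mb w^*\mb w=1,\qquad\mb w^\top\mb w=0,\qquad\mb w^\top\mb K_{lj}\mb w=0\quad(j<l).
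\end{equation}
If the connection is isotropic, each $\mb K_{lj}$ commutes with all orthogonal maps of the tangent space and is therefore a scalar. Then $\mb w=(\mb e+\mathrm i\mb e')/\sqrt2$ works for any orthonormal tangent pair $\mb e,\mb e'$.

In the other case, the last two conditions in \eqref{eq:null} are $\binom L2+1$ homogeneous equations in at least $\binom L2+2$ complex unknowns. Fewer than $n$ homogeneous polynomials of positive degree always have a common zero in $\mathbb C^n\setminus\{\mb 0\}$, by the projective dimension theorem~\cite[Theorem~I.7.2]{hartshorne}. Normalizing such a zero proves the claim.

\paragraph{A polynomial eigenvalue.}
For $\zeta\in\mathbb C$ with $|\zeta|<b$, set
\[
\mb N_\zeta=\zeta\,\mb w\mb w^*+\bar\zeta\,\bar{\mb w}\mb w^\top.
\]
This matrix is real. Its norm is $|\zeta|$, because $\mb w$ and $\bar{\mb w}$ are orthonormal. Let every block be the test block of Lemma~\ref{lem:test} for $\mb N_\zeta$. On input $\mb h$, induction gives $\mb x_l=\mb h$ and $\mb y_l=\mb 0$ for all $l$. The chain rule and Definition~\ref{def:conn} give, in the complex direction $\mb w$,
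\[
\dot{\mb x}_l=\mb w+\sum_{j<l}\mb K_{lj}\mb N_\zeta\dot{\mb x}_j,\qquad
\Gt\mb w=\mb w+\sum_l\alpha_l\mb N_\zeta\dot{\mb x}_l.
\]
Define polynomials recursively by $\chi_l(\zeta)=1+\zeta\sum_{j<l}(\mb w^*\mb K_{lj}\mb w)\chi_j(\zeta)$. We show by induction that $\mb N_\zeta\dot{\mb x}_l=\zeta\chi_l(\zeta)\mb w$. If this holds for all $j<l$, then \eqref{eq:null} gives $\mb w^\top\dot{\mb x}_l=0$ and $\mb w^*\dot{\mb x}_l=\chi_l(\zeta)$, which proves it for $l$. Consequently
\[
\Gt\mb w=\chi(\zeta)\mb w,\qquad\chi(\zeta)=1+\zeta\sum_l\alpha_l\chi_l(\zeta).
\]
The polynomial $\chi$ has $\chi(0)=1$ and $\chi'(0)=T$. The modulus of an eigenvalue lies between the extreme singular values, so
\[
\eu^{-V}\le|\chi(\zeta)|\le\eu^{U}\qquad(|\zeta|<b).
\]

\paragraph{The Schwarz lemma.}
Since $V<\infty$, the polynomial $\chi$ has no zero in this disc. It therefore has a holomorphic logarithm $f$ with $f(0)=0$ and $f'(0)=T>0$. By the open mapping theorem, $-V<\operatorname{Re}f<U$. In particular $U,V>0$. Put $\gamma=V/(U+V)$. The function
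\[
\varphi=\exp\Bigl(\mathrm i\pi\,\frac{f+V}{U+V}\Bigr)
\]
maps the disc into the upper half-plane, with $\varphi(0)=\eu^{\mathrm i\pi\gamma}$ and $|\varphi'(0)|=\pi T/(U+V)$. Thus $(\varphi-\varphi(0))/(\varphi-\overline{\varphi(0)})$ maps the disc of radius $b$ into the unit disc and vanishes at $0$. The Schwarz lemma gives $b|\varphi'(0)|\le2\sin\pi\gamma$, which is \eqref{eq:trade}.

Rewrite this as $U+V\ge\pi bT/(2\sin\pi\gamma)$. Multiplying by $1-\gamma$ and by $\gamma$ gives the stated bounds on $U$ and $V$. Only identical test blocks were used, so the last assertion follows from Lemma~\ref{lem:test}. \qed

\subsection{Proof of Corollary~\ref{cor:front}}\label{app:front}
Consider a residual layer or a Proj-SpheretNorm layer with a $b$-bounded block. By Proposition~\ref{prop:chain}, and directly in the Euclidean case, its singular values lie in
\begin{equation}\label{eq:plain}
\Bigl[(1-b\alpha_l)(1+16b^2\alpha_l^2)^{-1/2},\ 1+b\alpha_l\Bigr].
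\end{equation}
If $\sum_l\alpha_l<\infty$, the products of these endpoints converge to positive finite limits. Conversely, for each $L$ take $d\ge\binom L2+3$. Theorem~\ref{thm:lower} then gives $U+V\ge\pi bT_L/2$. This proves part~1.

For sufficiency in part~2, fix $\gamma$ and $\epsilon$, and choose $\varepsilon\le1/50$ with $14\varepsilon\mu_\pm\le\epsilon$. There is an index $l_0$ beyond which $b\alpha_l\le a_0(\gamma,\varepsilon)$. Chain the first $l_0$ blocks, and use the Hilbert connection for the rest. The composite has the required gains. By \eqref{eq:plain}, the initial chain adds only a constant to $U$ and $V$. Theorem~\ref{thm:upper} bounds the remainder.

For necessity, let $(r_+,r_-)$ be achievable and fix $\epsilon>0$. Applying Theorem~\ref{thm:lower} with $d\ge\binom L2+3$ gives $\gamma_L\in(0,1)$ such that
\[
\mu_\pm(\gamma_L)\le r_\pm+\epsilon+\frac{C}{bT_L}.
\]
The sum $\mu_++\mu_-=\pi/(2\sin\pi\gamma)$ tends to infinity at both ends of $(0,1)$. So the $\gamma_L$ have a limit point in $(0,1)$, at which $\mu_\pm\le r_\pm+\epsilon$. Letting $\epsilon\to0$ and using the same compactness completes the proof. \qed

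\subsection{Proof of the One-Lane Bound}\label{app:one}
For a unit vector $\bxi$ and any $\mb y$, expanding the squares shows that
\begin{align*}
\langle\bxi,\mb y\rangle&=1+\tfrac14\nm{\mb y}^2-\nm{\bxi-\tfrac12\mb y}^2,\\
\langle\bxi,\mb y\rangle&=\tfrac23+\nm{\mb y}^2-\tfrac14\nm{\bxi+\tfrac12\mb y}^2-\tfrac{15}{16}\nm{\mb y-\tfrac23\bxi}^2.
\end{align*}
Put $\mb y_l=D\cF_l(\mb x_l)\dot{\mb x}_l/b$. Then $\nm{\mb y_l}\le\nm{\dot{\mb x}_l}$, $\dot{\mb x}_1=\bxi$ and $\dot{\mb x}_{l+1}=\bxi+(-1)^l\mb y_l/2$. Use the first identity for odd $l$ and the second for even $l$. The squared norms telescope, and we get $\sum_l\langle\bxi,\mb y_l\rangle\le\frac53m+\frac14$. Apply the identities to $-\mb y_l$ with the parities exchanged to get $-\sum_l\langle\bxi,\mb y_l\rangle\le\frac53m+1$. Induction also gives $\nm{\dot{\mb x}_l}\le2$.

The Jacobian of the stage is therefore $\mb I+\mb A$, with $|\langle\bxi,\mb A\bxi\rangle|\le(\frac53m+1)b\alpha$ and $\nm{\mb A}\le4mb\alpha$. Arguing as for \eqref{eq:lin}, the logarithms of its singular values have modulus at most $(\frac53m+1)b\alpha+O(m^2b^2\alpha^2)$. A stage has total gain $2m\alpha$, and \eqref{eq:one} follows. \qed

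\end{document}
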